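# One Hidden Bit Turns Partial Commitment into Full Commitment

Claude

*Autonomous unpublished manuscript*

## Abstract

A patient sender advises a sequence of short-lived receivers who see all past states and messages. In each period an installed policy binds her with probability $\rho$. Otherwise she reports strategically, and receivers never learn which case occurred. If the installed policy is known, her equilibrium payoff can remain far below the Bayesian persuasion value at every discount factor $\delta$. We prove that one bit of uncertainty about the policy closes this gap. For every finite persuasion problem without weakly dominated receiver actions, and every $\rho\in(0,1)$, there are two arbitrarily close stationary policies with the following property. Under any interior prior on them, an exact perfect Bayesian equilibrium gives both types the full-commitment value, up to $O\big(\sqrt{(1-\delta)\log(1/(1-\delta))}\big)$. There is no certifier, behavioral type, or payoff uncertainty, and the sender is willing to randomize between the two policies herself. When there is a gap to close, the rate is optimal up to the logarithmic factor. Finally, certification can destroy the gain: it survives a certified calibration sample much shorter than $1/(1-\delta)$ and disappears after a much longer one.

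## 1 Introduction

Bayesian persuasion assumes that the sender's policy is both visible and binding [11]. Zhang and Li [20] weaken both assumptions. Their sender has an installed policy that binds only with probability $\rho$, and their receiver knows only a finite dictionary of possible policies. A trusted certifier supplies a track record that the sender cannot influence and that carries no payoffs. They show when such a record supports obedience in one later interaction. They leave open what happens when the sender produces the record strategically, and why she would install the policy.

We study these questions by removing the certifier. Every entry in the record is now a real interaction with a short-lived receiver. The sender chooses the message whenever the policy does not bind.

A classical argument suggests that little can be achieved. An optimal experiment usually requires the sender to randomize between a favorable and an unfavorable message. She must then be willing to send the unfavorable one every time, so her payoff is no greater than that of always doing so [2, 4, 6]. In the prosecutor–judge example, the persuasion value is $0.6$. With a known policy and $\rho<4/7$, no equilibrium pays more than $0.3$, however patient the sender is.

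Opacity seems unlikely to help. A dictionary with two entries hides at most one bit, so receivers predict the sender's behavior accurately in all but a bounded expected number of periods. Nevertheless, one bit raises the limit payoff from at most $0.3$ to $0.6$, for every positive $\rho$ in this range.

We make four contributions.

1. *Equilibrium implementation.* For finite dictionaries satisfying Assumption 5.1, we construct exact equilibria in which receivers face a target experiment in almost all discounted periods and every type earns almost its value (Theorem 5.2).
2. *Full commitment and voluntary installation.* Two policies suffice for the persuasion value. They run the same optimal experiment and differ only in the bias of a payoff-irrelevant tag. The sender is exactly indifferent between installing them (Theorem 5.3).
3. *Rate of convergence.* If no policy in the dictionary has a transparent bound equal to the persuasion value, every equilibrium loses at least order $\sqrt{1-\delta}$ (Theorem 6.1).
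4. *The cost of certification.* We identify $1/(1-\delta)$ as the scale of the certified sample size at which the benefit of opacity disappears (Theorem 6.2).

The results concern what some equilibrium can attain, and low-payoff equilibria remain. All types have the same payoffs, which isolates the effect of hiding the policy. Installation is a choice from the finite dictionary, and public randomization is available.

Section 2 reviews earlier work. Sections 3 and 4 give the model and the transparent benchmark. Sections 5 and 6 state the main results, and Section 7 concludes. The appendices contain the proofs.

## 2 Relation to the Literature

**Imperfect commitment and weak institutions.** Min [17] and Lipnowski, Ravid, and Shishkin [13] study one-shot persuasion in which a known policy binds with some probability. Zhang and Li [20] add the persistent hidden dictionary that we use. H. Li [12] finds, under an equilibrium refinement, that a principal with private commitment power earns only her lowest type's symmetric-information payoff. Here the binding probability is known, the content of the policy is hidden, and every type can gain.

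**Persuasion in the long run.** The bounds for a long-run player facing short-run opponents are due to Fudenberg, Kreps, and Maskin [4] and Fudenberg and Levine [6]. Section 4 adapts their argument. Best and Quigley [2] show that this obstruction limits persuasion when all feedback is public. They restore commitment by coarsening the record. Their working-paper version also does so with a fresh private random variable that is truthfully disclosed after each period. Our record is complete, and no private variable is ever disclosed.

**Reputation.** A behavioral type who always follows the desired policy can deliver commitment payoffs [5, 9, 14, 16]. All our types are strategic.

The closest work is by Pei [18, 19], who studies strategic types with private payoffs. In his binary communication game, types with lower lying costs beat the complete-information bound, but the highest-cost type never does. The persuasion payoff is approached as the highest lying cost approaches the whole benefit of lying. We borrow his idea that a type can lie with certainty while it is improbable, and can later rebuild this advantage through slow learning. The new step is to exchange the roles of the types, so that *all* of them beat the bound. This needs no lying cost and applies to general finite problems.

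**Methods.** We use promised utilities [1] and discounted budgets in the spirit of [3, 15]. The quadratic part of our potential follows the tangential transfers of Fudenberg, Levine, and Maskin [7]. Fudenberg and Yamamoto [8] use transfers across hidden monitoring structures to construct belief-free equilibria, whereas our construction depends on steering beliefs. The lower bound combines Gossner's entropy method [9] with a variance argument of the kind used by Hörner and Takahashi [10].

## 3 The Strategic-Record Environment

### 3.1 Primitives and the structural type

The sets of states $\Omega$, actions $A$, and messages $M$ are finite. The state prior $\mu$ has full support. Payoffs are $u_S,u_R:A\times\Omega\to[0,1]$. A *kernel* is a map $\phi:\Omega\to\Delta(M)$, and a *response* is a map $\alpha:M\to\Delta(A)$. Write

$$
u_\alpha(\omega,m)=\sum_a\alpha(a\mid m)u_S(a,\omega),\qquad
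U(\phi,\alpha)=\sum_{\omega,m}\mu(\omega)\phi(m\mid\omega)u_\alpha(\omega,m).
$$

We write $\alpha\in BR(\phi)$ if each $\alpha(\cdot\mid m)$ is optimal for the receiver under some belief on $\Omega$, this belief being the Bayes posterior whenever $m$ has positive probability. The correspondence $BR$ has a closed graph, and each set $\{\phi:\alpha\in BR(\phi)\}$ is convex.

The *persuasion value* $V^\star$ is the maximum of $U(\phi,\alpha)$ over finite message sets, kernels, and $\alpha\in BR(\phi)$. It is attained by obedient direct recommendations [11].

A persistent type $\theta\in\{1,\dots,K\}$ is drawn from a prior $p$ and observed by the sender but not by receivers. It determines her installed kernel $\pi^\theta$. The dictionary $(\pi^\theta)_\theta$ and the binding probability $\rho\in(0,1)$ are common knowledge. For any belief $p$, put $p_{\min}=\min_\theta p_\theta$.

### 3.2 Timing and equilibrium

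Each period $t=0,1,\dots$ runs as follows.

1. A uniform public random variable is drawn, followed by a fresh state $\omega_t\sim\mu$.
2. With independent probability $\rho$, the message is drawn from $\pi^\theta(\cdot\mid\omega_t)$. Otherwise the sender sees $\omega_t$ and chooses it.
3. A new receiver sees the public history and the message, and acts.
4. The state, message, and action become public. The source of the message does not.

The sender maximizes $(1-\delta)\mathbb E\sum_t\delta^tu_S(a_t,\omega_t)$. Her strategy depends on her type, the public history, and the current state. She cannot gain by also conditioning on past binding shocks.

Type $\theta$ can produce exactly the reduced-form kernels $\phi_\theta\ge\rho\pi^\theta$, which we call *feasible*. Message $m$ is *chosen* in state $\omega$ if $\phi_\theta(m\mid\omega)>\rho\pi^\theta(m\mid\omega)$. At a current belief $p$, the *predictive kernel* is $\bar\phi=\sum_\theta p_\theta\phi_\theta$.

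**Definition 3.1 (Equilibrium).** An equilibrium is a perfect Bayesian equilibrium. After every history, each type's strategy is optimal and the receiver's response lies in $BR(\bar\phi)$. Beliefs follow Bayes' rule whenever it applies.

Every receiver best responds to a kernel, so the sender's ex ante equilibrium payoff is at most $V^\star$.

## 4 Reduced Forms and the Transparent Benchmark

Fix an installed kernel $\pi$. For a feasible $\phi$ and a response $\alpha$, let $\underline u_\omega$ be the smallest value of $u_\alpha(\omega,m)$ among the messages chosen in state $\omega$. Define

$$
\widehat U(\phi,\alpha)=\sum_{\omega,m}\mu(\omega)\phi(m\mid\omega)\min\{u_\alpha(\omega,m),\underline u_\omega\},
\qquad
W(\pi)=\sup_{\phi\ge\rho\pi,\ \alpha\in BR(\phi)}\widehat U(\phi,\alpha).
$$

**Proposition 4.1 (Known and almost known policies).** For every $\eta>0$ there is $\beta\in(0,1)$, independent of $\delta$ and $p$, with the following property. If $(1-p_\theta)/p_\theta\le\beta^n$ for an integer $n\ge0$, then type $\theta$ earns at most $W(\pi^\theta)+\eta+\delta^n$ in every equilibrium. In particular, a sender whose kernel $\pi$ is known earns at most $W(\pi)$.

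The proof is in Appendix B.

**Example 4.2 (Prosecutor and judge).** The defendant is guilty with probability $\mu_1$. The receiver is willing to convict when the posterior is at least $\bar\mu\in(\mu_1,1)$. The sender earns $1$ from conviction and $0$ otherwise, so $V^\star=\mu_1/\bar\mu$.

By Bayes' rule, messages that lead to certain acquittal have probability at least $(1-V^\star)/(1-\mu_1)$ in the innocent state. If $\rho$ is below this number, one of them is chosen. Hence $W(\pi)\le\mu_1$ for every $\pi$ and every message set.

The values $\mu_1=0.3$ and $\bar\mu=0.5$ give the figures in the introduction. For any $\rho$, taking $\bar\mu=\mu_1/(1-\rho)$ and $\mu_1$ small gives $V^\star=1-\rho$ while every $W(\pi)$ is close to zero.

## 5 Equilibrium Implementation

### 5.1 A general implementation theorem

Fix a target kernel $\phi^\star$ and a response $\alpha^\star\in BR(\phi^\star)$. Let $V=U(\phi^\star,\alpha^\star)$, and let $S\subseteq\Omega\times M$ be the support of $\phi^\star$.

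**Assumption 5.1.**

(a) *Opacity.* There are $K\ge2$ pairwise distinct installed kernels. Each has support $S$ and satisfies $\rho\pi^\theta<\phi^\star$ on $S$.

(b) *Regularity.* We have $\alpha^\star\in BR(\psi)$ for some kernel $\psi$ with all entries positive.

(c) *Static fallback.* There are a response $\alpha^0$ and a number $b<V$ such that every type has a feasible kernel $\phi^0_\theta$ that maximizes $U(\cdot,\alpha^0)$ among its feasible kernels, pays $b$, and satisfies $\alpha^0\in BR(\phi^0_\theta)$.

For any dictionary with support $S$, the inequality in (a) holds when $\rho$ is small. If $\rho\le1/|M|$, every type can produce uniform messages, so babbling satisfies (c) whenever the target pays more than babbling.

Throughout, let

$$
\varepsilon=\sqrt{(1-\delta)\log\frac1{(1-\delta)p_{\min}}}.
$$

**Theorem 5.2 (Implementation without a certifier).** Under Assumption 5.1 there is a constant $C$, independent of $\delta$ and of the full-support prior $p$, such that every $v\in[b,V-C\varepsilon]$ is the exact payoff of every type in some equilibrium. In that equilibrium, the expected discounted share of periods with predictive kernel $\phi^\star$ and response $\alpha^\star$ is at least
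$$\frac{v-b}{V-b}-C\varepsilon.$$

The proof is in Appendix A.

### 5.2 One hidden bit and voluntary installation

**Theorem 5.3 (Full commitment from one bit).** Suppose every action is optimal for the receiver at some full-support belief, that is, no action is weakly dominated. Fix any $\rho\in(0,1)$. Let $\chi:\Omega\to\Delta(A)$ be an optimal obedient experiment. Let $\nu^1\ne\nu^2$ be full-support distributions on $\{0,1\}$ with $\rho\nu^\theta(j)<1/2$ for all $\theta,j$. Take

$$
M=A\times\{0,1\},\qquad \pi^\theta(a,j\mid\omega)=\chi(a\mid\omega)\,\nu^\theta(j).
$$

Then there is $C$ such that, for every $\delta$ and every interior prior, some equilibrium gives both types the same payoff, which is at least $V^\star-C\varepsilon$. This is also an equilibrium outcome when the sender privately chooses which of the two kernels to install.

Any two distinct distributions close enough to uniform satisfy the condition on $\nu^\theta$. The kernels can therefore be arbitrarily close, although $C$ depends on them and on $\rho$. They cannot be equal. Identical types have the same optimal messages after every history, so the bound for a known kernel would apply.

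### 5.3 Why one bit suffices

The equilibrium keeps an *account* for each type, equal to its promised future payoff. Apart from the fallback, there are three phases.

In the **quota phase**, all accounts are equal. A favorable message lowers them and an unfavorable message raises them, which makes every type indifferent. Types mix with slightly different probabilities that average to the target. A long run of unfavorable messages raises the promise toward a level that cannot be paid. This is the classical obstruction. We choose the mixtures so that the same run keeps beliefs away from certainty.

The **relief phase** begins when the account is high. Roughly, the type that is owed most sends favorable messages more often than the others. An unfavorable message then makes that type less probable. Once it is improbable enough, it can send favorable messages whenever it has discretion, while the other types keep the average at the target. If another type comes to be owed more, the roles change.

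The **test phase** makes the accounts equal again. It pays a common bonus that depends on a fixed number of further messages. Because the installed kernels differ, the bonus can have any prescribed value to each type.

Partial commitment thus has two uses. It keeps every type possible even when that type plays a pure strategy, and it lets types with identical preferences receive different promises. Neither use requires $\rho$ to be large.

## 6 Convergence Rates and the Cost of Certification

### 6.1 A lower bound on the loss

**Theorem 6.1.** Fix any finite dictionary with $W(\pi^\theta)<V^\star$ for every $\theta$. There is $c>0$ such that, for all $\delta$ close to one and all priors, every equilibrium has ex ante payoff at most $V^\star-c\sqrt{1-\delta}$.

### 6.2 Certified calibration before play

Suppose, as in [20], that a certifier first publishes $N$ independent draws from a type-dependent law $x^\theta$ on $\Omega\times M$. Assume these laws are pairwise distinct and have a common support.

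**Theorem 6.2 (Calibration threshold).** Maintain Assumption 5.1, fix a full-support prior, and let $N$ vary as $\delta\to1$.

1. If $(1-\delta)N\to0$, then after every possible record some equilibrium gives every type $V-o(1)$, uniformly over records.
2. If $(1-\delta)N\to\infty$, then for every $\theta$ and $\eta>0$, with probability tending to one under $\theta$, every equilibrium following the record gives that type at most $W(\pi^\theta)+\eta$.

Both theorems are proved in Appendix B. In Example 4.2, a sufficiently long certified record can cost the sender almost her entire payoff.

## 7 Conclusion

In repeated persuasion, opacity can make up for weak commitment. Any positive binding probability, combined with one hidden bit about the installed policy, supports the persuasion value in exact equilibrium as the sender becomes patient. The sender produces the record strategically and is willing to install the policy. A certifier is unnecessary, and a very informative one removes the uncertainty on which the equilibrium depends.

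We have not treated type-dependent sender payoffs or installation from the continuum of all kernels. We also leave open whether the logarithmic factor in Theorem 5.2 is needed.

## Appendix A: Proofs for the Equilibrium Construction

### A.1 Conventions and verification

Subtract $b$ from $u_S$. The fallback then pays $0$, we have $0<V\le1$, and sender payoffs lie in an interval of length one containing $0$. Put

$$
u=u_{\alpha^\star},\qquad \bar u(\omega)=\sum_m\phi^\star(m\mid\omega)u(\omega,m),\qquad \xi(\omega,m)=u(\omega,m)-\bar u(\omega),
$$

and let $S_\omega=\{m:(\omega,m)\in S\}$. Define

$$
\kappa=1/\varepsilon,\qquad \zeta=\kappa^{-4},\qquad D=80K^2\kappa\log\kappa,\qquad X=\frac{V-C_1/\kappa}{1-\delta}.
$$

These parameters are computed once, from the prior. Afterwards $p$ denotes the current belief.

Constants $c,C$, and those in $O(\cdot)$, depend only on the stage primitives, dictionary, and target. We fix a constant $\Lambda$ in A.3 and then $C_1\ge1$ in A.5. We may assume that $\kappa$ exceeds any given constant, since otherwise the interval in Theorem 5.2 is empty for large $C$.

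Let $L$ be the logarithm in the definition of $\varepsilon$. Then $(1-\delta)L=\kappa^{-2}$ and $L\ge\log2$, so $\kappa^2\le2/(1-\delta)\le e^L$. It follows that

$$
1-\delta\le2/\kappa^2,\qquad (1-\delta)D\le80K^2/\kappa. \tag{1}
$$

In particular $\delta\ge1/2$, and both $\kappa/D$ and $D/X$ tend to zero as $\kappa\to\infty$.

We construct a public automaton. Each configuration carries a belief $p$ and an account vector $w\in\mathbb R^K$. The public draw may replace $w$ by a lottery with mean $w$. The automaton then specifies feasible kernels $\phi_\theta$, a response $\alpha\in BR(\bar\phi)$, and next accounts $w'(\omega,m)$. Beliefs follow Bayes' rule. With $T_\theta=u_\alpha+\delta w'_\theta$, we require:

- **(IC)** Every message chosen by $\theta$ in state $\omega$ maximizes $T_\theta(\omega,\cdot)$.
- **(PK)** $w_\theta=\sum_{\omega,m}\mu(\omega)\phi_\theta(m\mid\omega)T_\theta(\omega,m)$.

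These conditions say that the accounts solve each type's Bellman equation and that the prescribed kernels attain the maximum. If accounts are bounded, the automaton is therefore an equilibrium with payoffs $(1-\delta)w$.

The *fallback* configuration has $w=0$ and repeats the profile of Assumption 5.1(c) forever. By convexity, it meets these requirements at every belief. Every outcome with zero predictive probability leads to the fallback.

### A.2 The belief step

For an interior belief $p$ and a type $i$, define

$$
F(p)=\kappa\sum_k\log\Big(1+\frac\zeta{p_k}\Big),\qquad f_i(p)=F(p)-\kappa\log(1-p_i+\zeta).
$$

The following lemma is the core of the proof. It provides a fair bet $g$ for type $i$ that, together with the change in beliefs, offsets the payoff shock $\xi$ after every message.

**Lemma A.1.** For large $\kappa$, every interior $p$, and every $i$, there are feasible kernels $\phi_\theta$ with $\sum_\theta p_\theta\phi_\theta=\phi^\star$, and a function $g:S\to\mathbb R$ with $|g|\le C\kappa$, such that:

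1. In each state, $g(\omega,\cdot)$ has mean zero under $\phi_i(\cdot\mid\omega)$, and every message chosen by $i$ maximizes it on $S_\omega$.
2. At every $(\omega,m)\in S$, the posterior $p'$ is interior and
$$
g-\xi+f_i(p')-f_i(p)\le\frac{C-cg^2}{\kappa}. \tag{2}
$$

*Proof.* Fix $\omega$ and suppress it. Put $P=p_i$ and $\ell(m)=\rho\pi^i(m)/\phi^\star(m)\in(0,1)$ for $m\in S_\omega$. We will choose numbers $P'(m)\in[P\ell(m),1)$ with mean $P$ under $\phi^\star$, and set

$$
Y=\frac{1-P'}{1-P},\qquad \phi_i=\phi^\star\frac{P'}P,\qquad \phi_k=\phi^\star Y\quad(k\ne i).
$$

These are probability vectors that average to $\phi^\star$. The posterior is $p'_i=P'$ and $p'_k=p_kY$. The kernel $\phi_i$ is feasible. The others are feasible for large $\kappa$ by Assumption 5.1(a), because we will have $Y=1+O(1/\kappa)$.

We can write

$$
f_i(p')-f_i(p)=\kappa\log Z+H(\log Y)-H(0),\qquad Z=\frac{1+\zeta/P'}{1+\zeta/P}, \tag{3}
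$$

where $H(z)=\kappa\sum_{k\ne i}\log(1+\zeta e^{-z}/p_k)-\kappa\log((1-P)e^z+\zeta)$. Differentiation gives

$$
-\frac{H'(z)}\kappa=\sum_{k\ne i}\frac\zeta{\zeta+p_ke^z}+\frac{(1-P)e^z}{\zeta+(1-P)e^z}.
$$

Since $p_k\le1-P$ for $k\neq i$, we obtain $\kappa\le-H'\le K\kappa$. Also $|H''|\le K\kappa/4$.

In each of two cases we define an adjusted payoff $\tilde\xi$ that is maximized at $i$'s chosen messages. We then put $g=\tilde\xi-\mathbb E_{\phi_i}\tilde\xi$, which gives part 1.

*Case 1: $P\ge\kappa^{-2}$.* For $\tau\in[\min\xi,\max\xi]$, let $z_\tau(m)$ solve $H(z)-H(0)=\xi(m)-\tau$. Then $|z_\tau|\le1/\kappa$. Set

$$
Y_\tau(m)=\min\Big\{e^{z_\tau(m)},\ \frac{1-P\ell(m)}{1-P}\Big\}.
$$

The second entry exceeds one, so $|\log Y_\tau|\le1/\kappa$. We have $Y_\tau\le1$ at $\tau=\min\xi$ and $Y_\tau\ge1$ at $\tau=\max\xi$. By continuity, some $\tau$ gives $\mathbb E_{\phi^\star}Y_\tau=1$. Take $Y=Y_\tau$, which defines an admissible $P'=1-(1-P)Y$.

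Let $\tilde\xi=\xi-H(\log Y)+H(0)$. Since $H$ is decreasing, $\tilde\xi\le\tau$. Equality holds at chosen messages, because there the second entry of the minimum is not attained. Thus $\phi_i$ maximizes the mean of $\tilde\xi$ among $i$'s feasible kernels supported on $S_\omega$. One such kernel is $\phi^\star$, so

$$
\mathbb E_{\phi_i}\tilde\xi\ \ge\ \mathbb E_{\phi^\star}\tilde\xi=-\mathbb E_{\phi^\star}[H(\log Y)-H(0)]\ \ge\ -2K/\kappa.
$$

The last step uses Taylor's theorem and $0\le-\mathbb E_{\phi^\star}\log Y=\mathbb E_{\phi^\star}[Y-1-\log Y]\le\kappa^{-2}$.

Moreover, $\kappa\log Z\le\kappa\zeta/(P\ell(m))\le C/\kappa$. By (3), the left side of (2) equals $\kappa\log Z-\mathbb E_{\phi_i}\tilde\xi$, which is at most $C/\kappa$. Since $|g|\le2(K+1)$, this gives (2) after enlarging $C$.

*Case 2: $P<\kappa^{-2}$.* Let $m^\star$ maximize $\xi$ on $S_\omega$. Take $\phi_i=\rho\pi^i+(1-\rho)\mathbf 1_{m^\star}$ and $P'=P\phi_i/\phi^\star$. Then $Y=1+O(\kappa^{-2})$, so $H(\log Y)-H(0)=O(1/\kappa)$.

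We have $P'<P$ away from $m^\star$ and $P'\ge P$ at $m^\star$. Hence $\tilde\xi=\xi-\kappa\log Z$ is maximized at $m^\star$. Also $\mathbb E_{\phi_i}\xi\ge\mathbb E_{\phi^\star}\xi=0$.

The variable $Z$ is a convex combination of $1$ and $P/P'=\phi^\star/\phi_i$, with weights independent of $m$. It therefore lies in $[1/C,C]$ and has mean one under $\phi_i$. Since $\phi_i\ge\rho\pi^i$ is bounded below on $S_\omega$,

$$
\mathbb E_{\phi_i}\tilde\xi\ \ge\ \kappa\,\mathbb E_{\phi_i}[Z-1-\log Z]\ \ge\ c\kappa\max_m(\log Z)^2.
$$

On the other hand, $|g|\le2+2\kappa\max_m|\log Z|\le C\kappa$. Thus $\mathbb E_{\phi_i}\tilde\xi\ge c(g^2-8)/(8\kappa)$. By (3), the left side of (2) is $O(1/\kappa)-\mathbb E_{\phi_i}\tilde\xi$, which proves (2). ∎

### A.3 Tests with prescribed values

**Lemma A.2.** There are an integer $n_1$ and a constant $C_T$ with the following property. For every $d\in\mathbb R^K$ there are rewards $\Gamma_1,\dots,\Gamma_K:S^{n_1}\to\mathbb R$ with $|\Gamma_j|\le C_T\|d\|_2$ and

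$$
\frac1K\sum_j\max\mathbb E_\theta\Gamma_j=d_\theta\qquad\text{for every }\theta.
$$

Each maximum is over type $\theta$'s $n_1$-period strategies that choose only messages in $S_\omega$.

*Proof.* For $j\ne k$, define the score $z(\omega,m)=\pi^j(m\mid\omega)-\pi^k(m\mid\omega)$. The largest one-period expected score available to type $\theta$ is

$$
\bar z_\theta=\sum_\omega\mu(\omega)\Big[(1-\rho)\max_{m\in S_\omega}z(\omega,m)+\rho\sum_m\pi^\theta(m\mid\omega)z(\omega,m)\Big].
$$

Hence $\bar z_j-\bar z_k=\rho\sum_{\omega,m}\mu(\omega)z(\omega,m)^2>0$.

Test $j$ has one block for each $k\ne j$, all of equal length. It is passed if the average score in every block is at least the corresponding $(\bar z_j+\bar z_k)/2$. Let $Q_{\theta j}$ be type $\theta$'s maximal probability of passing. By the Azuma–Hoeffding inequality, $Q$ tends to the identity matrix as the block length grows. Fix a length for which $Q$ is invertible and $Q^{-1}\mathbf 1\ge\frac12\mathbf 1$.

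Put $d_0=2\|Q^{-1}d\|_\infty$ and $x=Q^{-1}(d+d_0\mathbf 1)$, so that $x\ge0$. Take $\Gamma_j=Kx_j\mathbf 1\{\text{test }j\text{ is passed}\}-d_0$. The average maximal reward of type $\theta$ is $(Qx)_\theta-d_0=d_\theta$. ∎

Fix $\Lambda$ so that

$$
\Lambda/2\ge2C_T\sqrt{\Lambda+2}+5/2. \tag{4}
$$

### A.4 The quota phase

Mix $\phi^\star$ with a small fixed amount of the kernel $\psi$ from Assumption 5.1(b). This gives a kernel $\phi^\circ$ with $\alpha^\star\in BR(\phi^\circ)$ and $\phi^\circ>\rho\pi^\theta$ in every entry, for every $\theta$. Let $q>0$ be its smallest entry.

Put $B=\sum_\omega\mu(\omega)\max_{m\in M}u(\omega,m)\in[V,1]$. Define $y_0=0$ and $y_n=B+\delta y_{n-1}$, and let $n_0=\lceil4/V\rceil$. For large $\kappa$ we have $2\le y_{n_0}\le n_0$. With $C_0=4(n_0+2)$, define

$$
h(y)=\begin{cases}
e^{2y/\kappa},&y>y_{n_0},\\[2pt]
1-(C_0/\kappa)(2/q)^{n_0-n},&y_{n-1}<y\le y_n,\ \ 1\le n\le n_0,\\[2pt]
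1-(C_0/\kappa)(2/q)^{n_0},&y=0.
\end{cases}
$$

Then $h(y)\le e^{2y/\kappa}$ and $\log h(y)=2y/\kappa+O(1/\kappa)$. Put $r(y)=\frac12h(y)e^{-2(X-\kappa)/\kappa}$.

A *quota configuration* has

$$
w=y\mathbf 1,\qquad 0<y\le X-\kappa,\qquad p_{\min}\ge r(y)/K. \tag{5}
$$

The response is $\alpha^\star$. We first specify the predictive kernel and the next common account $y'$, and show that in every state

$$
\mathbb E_{\bar\phi}[h(y')\mid\omega]\le h(y). \tag{6}
$$

*Ordinary step: $y>y_{n_0}$.* Use $\bar\phi=\phi^\star$ and $y'=(y-V-\xi)/\delta$ on $S$. Every message in $S_\omega$ gives $T_\theta=y-V+\bar u(\omega)$. This exceeds $u(\omega,m)$ for every $m\in M$, because $y>2$. Hence $y'>0$, messages outside $S_\omega$ are unprofitable, and (IC) and (PK) hold for any kernels supported on $S$.

Since $y\le X$, we have $y'-y\le(-C_1/\kappa-\xi)/\delta\le2$. Hoeffding's lemma gives

$$
\mathbb E_{\phi^\star}\big[e^{2(y'-y)/\kappa}\mid\omega\big]\le\exp\Big(-\frac{2C_1}{\delta\kappa^2}+\frac1{2\delta^2\kappa^2}\Big)\le1,
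$$

which implies (6).

*Closing step: $y_{n-1}<y\le y_n$ with $n\le n_0$.* The public draw raises the account to $y_n$ with probability $y/y_n$ and otherwise starts the fallback. Raising the account leaves $h$ unchanged. In that event use $\bar\phi=\phi^\circ$ and

$$
y'=y_{n-1}+\frac{\max_{m'}u(\omega,m')-u(\omega,m)}\delta\in[0,n_0+2].
$$

If $y'=0$, the fallback starts. Every message gives $T_\theta=\max_{m'}u(\omega,m')+\delta y_{n-1}$, whose mean is $y_n$. So (IC) and (PK) hold for any kernels.

In each state, $y'=y_{n-1}$ with probability at least $q$, and always $h(y')\le1+C_0/\kappa$. Therefore

$$
\mathbb E_{\phi^\circ}[h(y')\mid\omega]\le1+\frac{C_0}\kappa-\frac{2C_0}\kappa(2/q)^{n_0-n}\le h(y).
$$

*The types' kernels.* In either step, let $R=h(y')/\mathbb E_{\bar\phi}[h(y')\mid\omega]$. It has conditional mean one and equals $1+O(1/\kappa)$. Write $r=r(y)\le1/2$. By (5), $p=(1-r)\tilde p+r\mathbf 1/K$ for some probability vector $\tilde p$. Define

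$$
p'=(1-rR)\tilde p+rR\,\mathbf 1/K,\qquad \phi_\theta=\bar\phi\,p'_\theta/p_\theta.
$$

These are kernels, they average to $\bar\phi$, and they induce the posterior $p'$. Both $r/K$ and $r\tilde p_\theta$ lie in $[0,p_\theta]$, so $|p'_\theta/p_\theta-1|\le|R-1|$. The kernels are therefore feasible for large $\kappa$. By (6), $p'_{\min}\ge rR/K\ge r(y')/K$.

Thus the next configuration is the fallback or a quota configuration, unless

$$
X-\kappa<y'\le X-\kappa+2,\qquad p'_{\min}\ge1/(2K). \tag{7}
$$

In that case the relief phase starts.

### A.5 The relief phase

Write $\bar w=K^{-1}\sum_\theta w_\theta$ and $s(w)=\|w-\bar w\mathbf 1\|_2$. Define

$$
G_i(w)=\bar w+\frac{s(w)^2}{2D}-\frac{w_i-\bar w}{4K},\qquad
\Psi(w,p)=\min_i\{G_i(w)+f_i(p)\}.
$$

Adding a constant to all accounts adds that constant to $G_i$. A *relief configuration* has an interior belief and satisfies

$$
\Psi(w,p)\le X,\qquad \bar w\ge X-\Lambda D.
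$$

Configurations satisfying (7) qualify. Indeed, choosing $i$ with $p'_i\le1/2$ gives $\Psi\le y'+2K^2\kappa\zeta+\kappa\log2\le X$ for large $\kappa$.

We have $f_i\ge F-\kappa\zeta$ and $s/(4K)\le s^2/(4D)+D/(16K^2)$. Hence $\Psi\le X$ implies

$$
\frac{s(w)^2}{4D}+F(p)\le X-\bar w+D. \tag{8}
$$

Since $F\geq0$, every account in a relief configuration is $X+O(D)$.

Let $i$ attain the minimum in $\Psi$, and compare it with a type $j$ such that $w_j\ge\bar w$. Since $|f_i-f_j|\le\kappa\log(1+1/\zeta)\le5\kappa\log\kappa$, minimality gives $w_i-\bar w\ge-20K\kappa\log\kappa$. Consequently

$$
\lambda:=\frac{\partial G_i}{\partial w_i}(w)=\frac1K+\frac{w_i-\bar w}D-\frac{1-1/K}{4K}\ \ge\ \frac1{2K}.
$$

Use the response $\alpha^\star$, together with the kernels and the bet $g$ that Lemma A.1 provides for type $i$. With $\mathbf e_i$ the $i$th unit vector, set on $S$

$$
w^\circ=w+(g/\lambda)\mathbf e_i-\xi\mathbf 1,\qquad w'=(w^\circ-V\mathbf 1)/\delta.
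$$

*Incentives.* On $S$,

$$
T_\theta=w_\theta-V+\bar u(\omega)+\mathbf 1\{\theta=i\}\,g/\lambda.
$$

This is $X+O(D)$, whereas a message outside $S_\omega$ yields at most $1$. Types other than $i$ are indifferent on $S_\omega$. Part 1 of Lemma A.1 covers type $i$. Hence (IC) and (PK) hold.

*The potential does not increase.* Because $G_i$ is quadratic and $\lambda\ge1/(2K)$,

$$
G_i(w^\circ)\le G_i(w)+g-\xi+\frac{2K^2g^2}D.
$$

Next, $w'-w^\circ=((1-\delta)w^\circ-V\mathbf 1)/\delta$. By (1), each coordinate of this vector is $-C_1/(\delta\kappa)+O(1/\kappa)$. The gradient of $G_i$ is bounded where $s=O(D)$. Therefore

$$
G_i(w')\le G_i(w^\circ)-C_1/\kappa+O(1/\kappa),
$$

with an implied constant that does not depend on $C_1$. Adding (2) yields

$$
\Psi(w',p')\le G_i(w')+f_i(p')\le\Psi(w,p)+\frac{C-C_1}\kappa+\frac{g^2}\kappa\Big(\frac1{40\log\kappa}-c\Big).
$$

Fix $C_1\ge\max\{C,1\}$. For large $\kappa$, we obtain $\Psi(w',p')\le X$ after every outcome in $S$.

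One step changes $\bar w$ by $O(\kappa)$, which is less than $D$. So the next configuration is a relief configuration, or else it satisfies

$$
\Psi(w,p)\le X,\qquad \Lambda D<X-\bar w\le(\Lambda+1)D. \tag{9}
$$

In the latter case the test phase starts.

### A.6 The test phase

Apply Lemma A.2 to $d=w-\bar w\mathbf 1$, and draw $j$ publicly and uniformly. For $n_1$ periods, each type follows a backward-induction optimal strategy for $\Gamma_j$ among those choosing messages in $S_\omega$. Each receiver uses a best response $\alpha_t$ to the predictive kernel.

After $k$ test periods with outcomes in $S$, set type $\theta$'s account to

$$
\delta^{-k}\Big(\bar w+\max\mathbb E_\theta[\Gamma_j\mid\text{first }k\text{ outcomes}]-\sum_{t<k}\delta^tu_{\alpha_t}(\omega_t,m_t)\Big).
$$

The initial lottery has mean $w$ by Lemma A.2. Current stage payoffs cancel from $T_\theta$, so backward induction gives (PK), and (IC) among messages in $S_\omega$. All these accounts are $X+O(D)$, so other messages are unprofitable.

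After $n_1$ periods the accounts have a common value

$$
y'=\bar w+\Gamma_j+O(1).
$$

The error is $O(1)$ because $\delta^{-n_1}-1=O(1-\delta)$ and $0\le\bar w+\Gamma_j\le2/(1-\delta)$. Each type gives every outcome in $S$ a probability bounded away from zero, so the final belief satisfies $p'_{\min}\ge c\,p_{\min}$.

By (8) and (9),

$$
\|d\|_2\le2D\sqrt{\Lambda+2},\qquad \kappa\log\frac1{p_{\min}}\le F(p)+4\kappa\log\kappa\le(\Lambda+3)D.
$$

Using (4), for large $\kappa$,

$$
\begin{aligned}
y'+\frac\kappa2\log\frac1{p'_{\min}}
&\le X-\Lambda D+2C_TD\sqrt{\Lambda+2}+\frac{(\Lambda+3)D}2+O(\kappa)\\
&\le X-D+O(\kappa)\ \le\ X-2\kappa.
\end{aligned}\tag{10}
$$

Also $y'>0$. Any pair $(y,p)$ with

$$
0<y\le X-\kappa-\frac\kappa2\log\frac1{p_{\min}} \tag{11}
$$

satisfies (5), because $h(y)\le e^{2y/\kappa}$. The test therefore ends in a quota configuration.

### A.7 Proof of Theorem 5.2

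The configurations above are closed under all transitions. They satisfy (IC) and (PK), and their accounts are bounded. They therefore define an equilibrium from any quota configuration.

For $v=0$, use the fallback. For $v>0$, start with $y=v/(1-\delta)$. At the prior, (1) and $(1-\delta)L=\kappa^{-2}$ show that (11) holds whenever $v\le V-(C_1+3)/\kappa$. This proves the payoff claim.

Ordinary quota steps and relief steps have predictive kernel $\phi^\star$ and response $\alpha^\star$. Each pays $V$ in expectation over types. The fallback pays $0$, and every other period pays at most $1$. It remains to show that those other periods have discounted share $O(1/\kappa)$.

From any closing step, the fallback is reached within $n_0$ periods with predictive probability at least $q^{n_0}$. The expected number of closing steps is thus bounded, and their share is $O(1-\delta)$.

By (10), a test ends with $y\le X-2\kappa$. The next relief phase requires $y>X-\kappa$, and ordinary steps raise $y$ by at most $2$. Tests are therefore at least $\kappa/2$ periods apart. Their share is at most $n_1(1-\delta)/(1-\delta^{\kappa/2})=O(1/\kappa)$.

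Hence the share of target periods is at least $v/V-O(1/\kappa)$. Undoing the normalization completes the proof. ∎

### A.8 Proof of Theorem 5.3

Take $\phi^\star(a,j\mid\omega)=\chi(a\mid\omega)/2$, and let $\alpha^\star$ play $a$ after $(a,j)$. Then $V=V^\star$, and Assumption 5.1(a) holds by the choice of $\nu^\theta$.

For (b), choose for each action $a$ a full-support belief $\beta_a$ at which it is optimal. Give recommendation $a$ the joint mass $\eta\beta_a$, with $\eta>0$ so small that $\mu-\eta\sum_a\beta_a$ is positive. Add this remainder to the recommendation of an action that is optimal for it. The resulting kernel is obedient and has positive entries. Attach a uniform tag.

For (c), take a sequential equilibrium of the finite one-shot game with messages $A$, binding probability $\rho$, and known installed kernel $\chi$. Let $\phi^0$ be its reduced form and $b\le V^\star$ its payoff. Put $\phi^0_\theta(a,j\mid\omega)=\phi^0(a\mid\omega)\nu^\theta(j)$, and let the receiver use the one-shot response, ignoring the tag. This kernel is feasible and optimal for type $\theta$. The tag is independent of $(\omega,a)$, so the response remains a best response.

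If $b=V^\star$, repeat this profile forever. Otherwise apply Theorem 5.2, using the fallback when $V^\star-C\varepsilon<b$.

Finally, suppose the sender first chooses $\theta$ privately. Both choices give the same continuation payoff. It is therefore optimal to randomize according to $p$, and the receivers' initial belief is then correct. ∎

## Appendix B: Proofs of the Upper Bounds and the Calibration Threshold

We return to payoffs in $[0,1]$. At a history that includes the current public draw, let $v_\theta$ be type $\theta$'s normalized continuation payoff. Let $v_\theta(\omega,m)$ be her expected next-period continuation payoff after $(\omega,m)$.

**Lemma B.1.** For every $\eta>0$ there is $\beta\in(0,1)$, independent of $\delta$ and $p$, with the following property. In any equilibrium, at any history with $\|\phi_\theta-\bar\phi\|_\infty\le\beta$, some outcome satisfies $\mu(\omega)\phi_\theta(m\mid\omega)\ge\beta$ and

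$$
v_\theta\le(1-\delta)\big(W(\pi^\theta)+\eta\big)+\delta v_\theta(\omega,m).
$$

*Proof.* A message chosen under $\phi$ is chosen under all nearby feasible kernels. Hence $\widehat U$ is upper semicontinuous. By compactness and the closed graph of $BR$, there is $\beta_1\in(0,1/|M|)$ such that $\widehat U(\tilde\phi,\alpha)\le W(\pi^\theta)+\eta$ whenever $\tilde\phi$ is feasible for $\theta$, $\alpha\in BR(\bar\phi)$, and $\|\tilde\phi-\bar\phi\|_\infty\le(|M|+1)\beta_1$.

Let $\pi_{\min}$ be the smallest positive entry in the dictionary. Take $\beta=\min_\omega\mu(\omega)\cdot\min\{(1-\rho)\beta_1,\rho\pi_{\min}\}$.

In each state, move all of $\theta$'s discretionary probabilities below $\beta_1$ to her most likely discretionary message. The resulting kernel $\tilde\phi$ is still optimal, and it lies within $(|M|+1)\beta_1$ of $\bar\phi$. Every outcome in its support has probability at least $\beta$ under $\mu\phi_\theta$.

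Let $v^+$ be the largest value of $v_\theta(\omega,m)$ on this support. Each outcome in the support has total payoff at most $(1-\delta)u_\alpha(\omega,m)+\delta v^+$. It also has total payoff at most $(1-\delta)\underline u_\omega+\delta v^+$, because the chosen message attaining $\underline u_\omega$ is optimal. Averaging under $\mu\tilde\phi$ gives $v_\theta\le(1-\delta)\widehat U(\tilde\phi,\alpha)+\delta v^+$. ∎

*Proof of Proposition 4.1.* Always $\|\phi_\theta-\bar\phi\|_\infty\le1-p_\theta$. The outcome supplied by Lemma B.1 multiplies the odds against $\theta$ by at most $1/\beta$. The lemma can therefore be applied in $n$ successive periods. After each application, select a receiver action and a next public draw at which $\theta$'s continuation payoff is at least its mean. Iteration gives $v_\theta\le(1-\delta^n)(W(\pi^\theta)+\eta)+\delta^n$. If $p_\theta=1$, let $n\to\infty$ and then $\eta\to0$. ∎

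*Proof of Theorem 6.2.* By common support, every possible record leaves a posterior with $p_{\min}\ge ce^{-CN}$. Theorem 5.2 then gives a loss of order $\sqrt{(1-\delta)\big(N+\log(1/(1-\delta))\big)}$. This proves part 1.

Under $\theta$, the law of large numbers makes the odds against $\theta$ at most $e^{-cN}$ with probability tending to one. Apply Proposition 4.1 with $\eta/2$ and $n=\lfloor cN/\log(1/\beta)\rfloor$. If $(1-\delta)N\to\infty$, then $\delta^n\to0$. This proves part 2. ∎

*Proof of Theorem 6.1.* Define $\eta$ by $4\eta=V^\star-\max_\theta W(\pi^\theta)$, and take $\beta$ from Lemma B.1. Put $\gamma=\sqrt{1-\delta}$, and assume $\gamma\le\eta$.

Expectations are over the type and equilibrium play. At date $t$, let $v_t$ be the realized type's continuation payoff, and define

$$
Z_t=V^\star-v_t,\qquad U_t=U(\phi_\theta,\alpha),\qquad e_t=\|\phi_\theta-\bar\phi\|_\infty.
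$$

Since $U(\bar\phi,\alpha)\le V^\star$, we have $\mathbb EU_t\le V^\star$ and $U_t\le V^\star+Ce_t$. The public history carries at most $\log K$ units of information about $\theta$. The chain rule for mutual information and Pinsker's inequality give $\sum_t\mathbb Ee_t^2\le C$.

Let $\Delta=\mathbb EZ_0$ be the ex ante loss. Fix an integer $J\geq1$, and put $n=\lceil J/\gamma^2\rceil$ and $R=e^{2(J+1)}$, so that $\delta^{-n}\le R$. Suppose that $\Delta\le\gamma/(JR)$. We derive a contradiction for large $J$. The constants below do not depend on $J$.

The expected loss in each period is nonnegative. Hence $\mathbb EZ_t\le R\Delta$ for $t\le n$, and $\gamma^2\sum_{t<n}\mathbb E[V^\star-U_t]\le R\Delta$. The negative parts satisfy

$$
(V^\star-U_t)^-\le Ce_t,\qquad \mathbb EZ_t^-\le C\gamma^2\sum_{k\ge0}\delta^k\,\mathbb Ee_{t+k}.
$$

The Cauchy–Schwarz inequality now gives

$$
\mathbb E|Z_n|\le C\gamma,\qquad
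\gamma^2\sum_{t<n}\mathbb E\big[|Z_t|+|V^\star-U_t|\big]\le C\sqrt J\,\gamma. \tag{12}
$$

Call date $t$ *good* if $|Z_t|\le\gamma$ and $e_t\le\beta$. Markov's inequality and (12) imply

$$
\gamma^2\sum_{t<n}\Pr(t\text{ is not good})\le C\sqrt J. \tag{13}
$$

At a good date, $v_t\ge W(\pi^\theta)+3\eta$. Lemma B.1 then supplies an outcome of conditional probability at least $\beta$ with $v_\theta(\omega,m)\ge v_t+\eta\gamma^2$. At every date, the conditional mean of $Z_{t+1}-Z_t$ is $\gamma^2(U_t-v_t)/\delta$.

Let $\Phi(z)=\sqrt{z^2+\gamma^2}$. This function is convex and 1-Lipschitz, and $\Phi''\ge1/(12\gamma)$ on $[-2\gamma,2\gamma]$. Expand it around $Z_t$, applying Jensen's inequality to the receiver's action and the next public draw. This gives

$$
\mathbb E\Phi(Z_{t+1})-\mathbb E\Phi(Z_t)\ge\frac{\beta\eta^2\gamma^3}{24}\Pr(t\text{ is good})-2\gamma^2\,\mathbb E\big[|Z_t|+|V^\star-U_t|\big].
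$$

Sum over $t<n$, and use $\Phi(Z_n)-\Phi(Z_0)\le|Z_n|$ together with (12). We obtain $\gamma^2\sum_{t<n}\Pr(t\text{ is good})\le C\sqrt J$. Adding (13) yields $J\le\gamma^2n\le C\sqrt J$, which fails for a sufficiently large fixed $J$. For that $J$, we conclude that $\Delta>\gamma/(JR)$. ∎
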